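# Gauss-Newton methods with approximate projections on compact sets: generic convergence without a rank condition, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the globalized Gauss-Newton method with approximate projections of Gonçalves and Menezes. The problems have $m$ residuals, a Lipschitz Jacobian and a compact convex feasible set in $\mathbb R^n$, where $m\ge n\ge2$. The known convergence theorem requires uniformly positive definite Gauss-Newton matrices, and we determine how far this hypothesis can be removed. Let $M$ be the memory of the line search. After almost every polynomial perturbation of the residual of degree at most $2M+1$, the whole sequence converges to a stationary point from every starting point, provided that $m>n$, or $M=1$, or the projection tolerances tend to zero. In contrast, let $m=n$ and $M\ge2$, with Armijo parameter below $1/2$ and any fixed positive tolerance. Then an open set of problems admits runs in which $M-1$ of every $M$ iterates stay away from stationarity, which is the worst possible proportion. On some polynomial problems this happens even with exact projections, from an open set of starting points.

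**Keywords:** Constrained nonlinear least squares; approximate projection; Gauss-Newton method; nonmonotone line search; singular Jacobian; generic convergence.

## 1 Introduction

We consider the problem

$$\min_{x\in C}\ G(x):=\tfrac12\|F(x)\|^2, \tag{1}$$

where $C\subset\mathbb R^n$ is nonempty, compact and convex, $F$ maps an open neighborhood of $C$ into $\mathbb R^m$, $F'$ is locally Lipschitz, and $m\ge n\ge2$.

Gonçalves and Menezes [8] proposed a method, G-GNM-AP, which relaxes the projected Gauss-Newton iteration in two ways. The projection in the metric $H_k=F'(x_k)^TF'(x_k)$ is computed only up to a relative tolerance $\theta_k$. The step size comes from the nonmonotone search of [9], which compares the trial value with the largest of the last $M$ values. By [8, Theorem 12], all limit points are stationary if $\sup_k\theta_k<1$ and

$$0<c\le\lambda_{\min}(H_k)\le\lambda_{\max}(H_k)\le d,\qquad k=0,1,\ldots. \tag{2}$$

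On a compact set the upper bound is automatic. The lower bound fails whenever Gauss-Newton iterates approach a point at which $F'$ loses rank. When $m=n$, every interior stationary point that is not a zero of $F$ is such a point.

Bounds like (2) are also assumed for related inexact variable metric methods [1, 6]. They are usually avoided by regularizing the Gauss-Newton matrix [7, 11, 13]. Convergence of the whole sequence under the search of [9] is proved in [16] from the Kurdyka-Łojasiewicz property. That proof needs a decrease proportional to $\|x_{k+1}-x_k\|^2$, which is unavailable without (2).

In the unconstrained case, loss of rank can make even monotone methods fail [3, 14, 15]. The closest positive results are those of Burke [2] and Malitsky and Ochs [12]. They show that bounded model steps and a *monotone* search give stationary limit points with no rank condition.

Our first goal is to remove (2) for almost all problems. We prove that, after almost every polynomial perturbation of $F$ of degree at most $2M+1$, every run converges to a single stationary point if $m>n$, or $M=1$, or $\theta_k\to0$. The same holds for tolerances bounded away from zero if $C$ is a polytope and the projections are computed by the conditional gradient method with exact line search, started at $x_k$. No starting points are excluded, and the Jacobian at the limit may be singular.

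Our second goal is to show that this cannot be pushed further. For $m=n$, $M\ge2$ and Armijo parameter $\tau<1/2$, we construct polynomial problems on which the method with exact projections has nonstationary limit points. With any fixed positive tolerance and suitably chosen approximate projections, the failure survives all $C^2$-small perturbations of $F$. Thus each of the two relaxations in [8] is generically harmless, while their combination is not. To our knowledge, both the generic convergence theorem and this converse are new.

Section 2 collects some dimension counts. Section 3 states the method and its convergence theorems, which are proved in Subsections 3.1 and 3.2. Section 4 contains the counterexamples.

## 2 Notation and preliminary results

Norms are Euclidean, $\|d\|_H^2=\langle d,Hd\rangle$, and $P_C$ is the Euclidean projection onto $C$. We have $\nabla G=F'^TF$. A point $x\in C$ is *stationary* if the continuous function

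$$\chi(x):=\max_{z\in C}\langle\nabla G(x),x-z\rangle$$

vanishes at $x$. Equivalently,

$$x=P_C(y)\quad\text{and}\quad\nabla G(x)=x-y\qquad\text{for some }y\in\mathbb R^n. \tag{3}$$

The *jet* of $F$ at $x$ is the pair $(r,J)=(F(x),F'(x))$. It lies in a space of dimension $D:=m(n+1)$. We write $\mathcal Q_\nu$ for the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $\nu$, equipped with Lebesgue measure, and $N$ for its dimension.

### 2.1 Counting parameters

Our notion of genericity follows [10], and the use of polynomial interpolation along finite orbits follows [17]. Lipschitz parametrizations such as (3) are a standard tool in generic convex optimization; see [4].

**Definition 1.** *Let $S$ be a set of pairs $(a,b)$ of vectors. We say that, on $S$, $b$ has at most $s$ parameters given $a$ if there are countably many Lipschitz maps $\phi_i$, defined on arbitrary sets, such that each $(a,b)\in S$ satisfies $b=\phi_i(a,\xi)$ for some $i$ and some $\xi\in\mathbb R^s$. The vector $a$ may be absent.*

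Locally Lipschitz maps may be used as well, and we may always split $S$ into countably many cases.

**Lemma 1.** *The following statements hold.*

- **i)** *If $b$ has at most $s$ parameters given $a$, and $c$ has at most $s'$ given $(a,b)$, then $(b,c)$ has at most $s+s'$ given $a$.*
- **ii)** *The solutions $b\in\mathbb R^k$ of $Ab=c$, where $\operatorname{rank}A=\rho$, have at most $k-\rho$ parameters given $(A,c)$.*
- **iii)** *Let $S$ be a set of pairs $(x,Q)$ with $Q\in\mathcal Q_\nu$. If $S$ has at most $N$ parameters, then $\{x:(x,Q)\in S\}$ is countable for almost every $Q$. If $S$ has at most $N-1$ parameters, this set is empty for almost every $Q$.*

*Proof.* For (i), compose the maps. For (ii), choose a nonzero minor of order $\rho$ and apply Cramer's rule. For (iii), extend the maps to Lipschitz maps on the whole space. By the area formula [5, Section 3.3], almost every fiber of a Lipschitz map $\mathbb R^N\to\mathbb R^N$ is countable. A Lipschitz image of $\mathbb R^{N-1}$ in $\mathbb R^N$ has measure zero. □

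**Lemma 2.** *Let $m\ge n$, and let $F_0$ have a locally Lipschitz derivative near $C$.*

- **i)** *Given $d,g\in\mathbb R^n$, the jets with $J^T(r+Jd)=g$ have at most $D-n$ parameters.*
- **ii)** *Given $v\ne0$ and $g$, the jets with $Jv=0$ and $J^Tr=g$ have at most $D-m-n+1$ parameters.*
- **iii)** *Let $\nu\ge2\ell-1$. Given $\ell$ distinct points of $C$ and the jets of $F_0+Q$ at them, $Q\in\mathcal Q_\nu$ has at most $N-\ell D$ parameters.*

*Proof.* (i) Put $w=r+Jd$. If $w=0$, then $J$ determines $r$, and $mn\le D-n$. If $w\ne0$, choose $w$ first. The system $J^Tw=g$ for $J$ has rank $n$, so the total is $m+mn-n$.

(ii) If $r=0$, then $J$ has at most $mn-m=D-2m$ parameters. If $r\ne0$, choose $r$ first. The kernel of $J\mapsto(Jv,J^Tr)$ is isomorphic to the space of linear maps $v^\perp\to r^\perp$. The total is $m+(m-1)(n-1)=D-m-n+1$.

(iii) Call the points $z_1,\ldots,z_\ell$. The product of $\prod_{j\ne i}\|x-z_j\|^2$ and a suitable affine map has any prescribed jet at $z_i$ and zero jets at the other points. Hence the linear system for $Q$ has rank $\ell D$. Its data are locally Lipschitz in the points and the jets, so Lemma 1(ii) applies. □

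## 3 The method and its global convergence

We recall the method of [8, Section 4], writing its projection test in terms of the quadratic model.

**G-GNM-AP**

**Step 0 (Initialization).** Choose $x_0\in C$, $\tau\in(0,1)$, an integer $M\ge1$ and tolerances $\theta_k\ge0$. Set $k=0$.

**Step 1 (Model).** Let $H_k=F'(x_k)^TF'(x_k)$ if this matrix is nonsingular, and $H_k=I$ otherwise. Define

$$\varphi_k(p)=\langle\nabla G(x_k),p-x_k\rangle+\tfrac12\|p-x_k\|_{H_k}^2,\qquad \gamma_k(p)=\max_{x\in C}\langle\nabla\varphi_k(p),p-x\rangle.$$

**Step 2 (Approximate projection).** Find $p_k\in C$ such that, with $d_k=p_k-x_k$,

$$\gamma_k(p_k)\le\theta_k^2\|d_k\|_{H_k}^2. \tag{4}$$

**Step 3 (Backtracking).** Let $R_k=\max\{G(x_{k-j}):0\le j\le\min\{k,M-1\}\}$. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\ldots\}$ with

$$G(x_k+\alpha d_k)\le R_k+\tau\alpha\langle\nabla G(x_k),d_k\rangle. \tag{5}$$

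**Step 4 (Update).** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ and return to Step 1.

**end**

**Remark 1.** Condition (4) is [8, (41)]. For $\theta_k=0$ it says that $p_k$ is the exact projection, that is, the minimizer of $\varphi_k$ on $C$. If $d_k=0$, then $x_k$ is stationary and the original method stops. In that case we continue the sequence as a constant. A *run* is any sequence obtained from admissible choices of $p_k$.

We make the following assumptions.

**(A1)** $C$ is nonempty, compact and convex, $m\ge n\ge2$, and $F'$ is locally Lipschitz near $C$.

**(A2)** $\theta_k\le\bar\theta<1$ for all $k$.

The first theorem describes what remains true for every $F$. For $M=1$ it is a relative-error version of the results in [2, 12], and its use of windows of length $M$ goes back to [9].

**Theorem 3.** *Under (A1) and (A2), every run has the following properties.*

- **i)** *$\min_{0\le j<M}\chi(x_{k+j})\to0$ as $k\to\infty$. In particular, some limit point is stationary, and all of them are if $M=1$.*
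- **ii)** *If $M\le2$, every limit point $x$ with $G(x)=\liminf_kG(x_k)$ is stationary.*
- **iii)** *If $F'$ is injective at every stationary point, then all limit points are stationary.*

For a polytope $C$, the *conditional gradient rule* is the following implementation of Step 2. Start at $w_0=x_k$. Given $w_i$, choose a vertex $v_i$ of $C$ minimizing $\langle\nabla\varphi_k(w_i),\cdot\rangle$, and let $w_{i+1}$ minimize $\varphi_k$ on $[w_i,v_i]$. Take as $p_k$ the first $w_i$ that satisfies (4).

Our main convergence result is the following.

**Theorem 4.** *Let $C$ and $F_0$ satisfy (A1), and let $M\ge1$ and $\nu\ge2M+1$. There is a null set $\mathcal N\subset\mathcal Q_\nu$ with the following property. If $F=F_0+Q$ with $Q\in\mathcal Q_\nu\setminus\mathcal N$, then every run with memory $M$ satisfying (A2) converges to a stationary point of (1), provided that at least one of these conditions holds:*

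- **h1)** *$m>n$;*
- **h2)** *$M=1$;*
- **h3)** *$\theta_k\to0$;*
- **h4)** *$C$ is a polytope, $\inf_k\theta_k>0$, and the conditional gradient rule is used.*

*Under **h1**, it suffices that $\nu\ge1$.*

**Remark 2.** (i) The set $\mathcal N$ does not depend on $x_0$, $\tau$ or $\{\theta_k\}$. (ii) Taking $F_0=0$ gives the result for almost every polynomial system of degree at most $\nu$. (iii) The constraint may be artificial. If $G>G(x_0)$ on the boundary of $C$, then the limit is an unconstrained stationary point.

### 3.1 Proof of Theorem 3

**Lemma 5.** *There are $c_1,c_2>0$ such that, for all $k$ and all $p\in C$,*

$$\chi(x_k)\le\gamma_k(p)+c_1\|p-x_k\|_{H_k}, \tag{6}$$

$$-\langle\nabla G(x_k),d_k\rangle\ge(1-\bar\theta^2)\|d_k\|_{H_k}^2, \tag{7}$$

$$G(x_{k+1})\le R_k-c_2\|d_k\|_{H_k}^4. \tag{8}$$

*Proof.* Write $g=\nabla G(x_k)$ and $d=p-x_k$. For $x\in C$,

$$\langle g,x_k-x\rangle=\langle g+H_kd,p-x\rangle-\langle g,d\rangle-\langle H_kd,p-x\rangle.$$

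Depending on the choice in Step 1, $|\langle g,d\rangle|$ is at most $\|F(x_k)\|\|d\|_{H_k}$ or $\|g\|\|d\|_{H_k}$. Also $\|H_kd\|\le\|H_k\|^{1/2}\|d\|_{H_k}$. Compactness of $C$ now gives (6). Taking $x=x_k$ in the maximum in (4) gives (7).

Let $s_k=-\langle g,d_k\rangle$, which is positive unless $d_k=0$. By (A1), there is $L>0$, independent of $k$, such that

$$G(x_k+\alpha d_k)\le G(x_k)-\alpha s_k+L\alpha^2/2,\qquad 0\le\alpha\le1.$$

Thus the backtracking terminates, and $\alpha_k\ge\min\{1,(1-\tau)s_k/L\}$. Since $\{s_k\}$ is bounded, $\alpha_k$ is at least a fixed positive multiple of $s_k$. Now (5) and (7) imply (8). □

By (8), $\{R_k\}$ is nonincreasing. Let $R_\infty$ be its limit.

Given indices $k_i\to\infty$, a diagonal argument provides a subsequence along which

$$(x_{k_i+j},\,p_{k_i+j},\,\alpha_{k_i+j},\,H_{k_i+j})\to(z_j,\,q_j,\,\beta_j,\,B_j)\qquad\text{for every }j\in\mathbb Z.$$

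We call the result a *limit chain*. Each $z_j$ is a limit point of the run, and every limit point is the term $z_0$ of some limit chain. Moreover,

$$z_{j+1}=z_j+\beta_j(q_j-z_j),\qquad\beta_j\in\{0,1,\tfrac12,\tfrac14,\ldots\}, \tag{9}$$

and $B_j$ is either $F'(z_j)^TF'(z_j)$ or $I$. We call the index $j$ *tight* if $G(z_{j+1})=R_\infty$.

**Lemma 6.** *In every limit chain:*

- **i)** *any $M$ consecutive indices include a tight one;*
- **ii)** *if $j$ is tight, then $z_j$ is stationary;*
- **iii)** *if $z_j$ is stationary, then $F'(z_j)(z_{j+1}-z_j)=0$. If in addition $F'(z_j)$ is injective, then $z_l=z_j$ for all $l\ge j$.*

*Proof.* Passing to the limit in the definition of $R_k$ gives $\max_{0\le s<M}G(z_{j-s})=R_\infty$ for all $j$. This proves (i).

If $j$ is tight, (8) shows that $\|d_k\|_{H_k}\to0$ along $k=k_i+j$. Then (4) and (6) give $\chi(z_j)=0$, which proves (ii).

If $z_j$ is stationary, (7) yields

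$$0\ge-\langle\nabla G(z_j),q_j-z_j\rangle\ge(1-\bar\theta^2)\|q_j-z_j\|_{B_j}^2.$$

For either value of $B_j$, it follows that $F'(z_j)(q_j-z_j)=0$. Statement (iii) follows from (9) and induction. □

**Proof of Theorem 3.** If (i) failed, some limit chain would have $M$ consecutive nonstationary terms, contrary to Lemma 6(i)–(ii).

For (ii), take a limit chain with $z_0=x$. If $G(z_0)=R_\infty$, then $G(z_0)\le G(z_1)\le R_\infty$, so the index $0$ is tight. Otherwise $-1$ is not tight, and $0$ is tight because $M\le2$. In both cases $x$ is stationary.

For (iii), every limit chain has a stationary term $z_j$ with $j\le0$, and Lemma 6(iii) gives $z_0=z_j$. □

### 3.2 Proof of Theorem 4

By Lemma 6, a limit chain can leave a stationary point only by jumping along the kernel of the Jacobian. It must then reach a stationary point within $M$ steps. We will show that, generically, no such excursion joins two rank-deficient stationary points. Throughout this subsection, $F=F_0+Q$.

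**Lemma 7.** *Let $\nu\ge1$. For almost every $Q$, the set of stationary points is countable, and the following holds: if $F'(x)$ is not injective at a stationary point $x$, then $m=n$ and $\nabla G(x)=0$.*

*Proof.* Consider the pairs $(x,Q)$ with $x$ stationary. Choose $y$ in (3), which determines $x$ and $g=\nabla G(x)$. Then choose the jet at $x$, and then $Q$. By Lemma 2(i) and (iii), this takes at most

$$n+(D-n)+(N-D)=N$$

parameters. Lemma 1(iii) gives countability.

Now suppose also that $F'(x)v=0$, where some coordinate of $v$ equals $1$. Then $\langle g,v\rangle=0$. Hence, given $y$, the vector $v$ has at most $n-1$ parameters, and at most $n-2$ if $g\ne0$. By Lemma 2(ii), the total is at most

$$n+(n-1)+(D-m-n+1)+(N-D)=N+n-m,$$

and it is one less if $g\ne0$. This is below $N$ unless $m=n$ and $g=0$. □

The next lemma is the only place where **h3** and **h4** are used. It says that a jet together with its limiting projection has no more parameters than a jet alone.

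**Lemma 8.** *Let $m=n$. There is a set $\Gamma$ of tuples $(z,r,J,q)$, depending only on $C$, such that:*

- **i)** *on $\Gamma$, $(r,J,q)$ has at most $D$ parameters given $z$;*
- **ii)** *under **h3** or **h4**, $(z_j,F(z_j),F'(z_j),q_j)\in\Gamma$ for every nonstationary term $z_j$ of a limit chain.*

*Proof.* We drop the index $j$ and let $(r,J)$ be the jet at $z$. In each case below we derive relations among $z,r,J,q$ that involve only $C$, and count their solutions. We define $\Gamma$ as the union of these solution sets.

Under **h3**, the limit of (4) is

$$\langle J^Tr+B(q-z),q-x\rangle\le0,\qquad x\in C.$$

If $B=I$, then $q=P_C(z-J^Tr)$, which needs no parameters beyond the jet. If $B=J^TJ$, there is $y\in\mathbb R^n$ such that

$$q=P_C(y),\qquad J^T(r+J(q-z))=q-y.$$

Choosing $y$ and then the jet takes at most $n+(D-n)$ parameters, by Lemma 2(i).

Under **h4**, let $\theta=\inf_k\theta_k$. Along the subsequence converging to $z$, eventually $\chi(x_k)\ge\varepsilon$ for some $\varepsilon>0$. If an inner iterate $w_i$ violates (4), then (6) gives

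$$\varepsilon\le\gamma_k(w_i)+c_1\theta^{-1}\sqrt{\gamma_k(w_i)}.$$

Thus $\gamma_k(w_i)$ is bounded away from zero. Since $C$ and $\{H_k\}$ are bounded, the next inner step decreases $\varphi_k$ by a fixed positive amount. The models are uniformly bounded on $C$, so the number of inner steps is bounded. (This also shows that the rule terminates at each nonstationary $x_k$. At a stationary one it returns $w_0$.)

Pass to a further subsequence on which the list of vertices $v_0,\ldots,v_{s-1}$ and the choice in Step 1 are fixed, and the inner iterates converge. Denote their limits by $w_0=z,\ldots,w_s=q$. Each $w_{i+1}$ minimizes the limiting model on $[w_i,v_i]$. There are two cases.

- If $H_k=I$, then $w_{i+1}$ is the point of $[w_i,v_i]$ nearest to $z-J^Tr$.
- Otherwise, $J(w_{i+1}-z)$ is the point of $[J(w_i-z),J(v_i-z)]$ nearest to $-r$.

The nearest point of a segment is an endpoint or the foot of the perpendicular, so it is one of three rational functions of the data. There are countably many lists of vertices. Hence, given $(z,r,J)$, no parameters are needed for $q$ in the first case, or for $J(q-z)$ in the second.

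In the second case, let $\operatorname{rank}J=n-\rho$. Such matrices form a manifold of codimension $\rho^2$, and $q$ needs at most $\rho$ further parameters. The total is at most $D-\rho^2+\rho\le D$. □

For $m=n$, a *connection* is a list $z_0,\ldots,z_\ell\in C$, with $1\le\ell\le M$, such that:

- the points are distinct, except that $z_\ell=z_0$ is allowed when $\ell\ge2$;
- $\nabla G(z_0)=\nabla G(z_\ell)=0$ and $F'(z_0)(z_1-z_0)=0$;
- for $0<j<\ell$, relation (9) holds with $(z_j,F(z_j),F'(z_j),q_j)\in\Gamma$.

**Lemma 9.** *If $m=n\ge2$ and $\nu\ge2M+1$, then for almost every $Q$ there is no connection.*

*Proof.* Fix $\ell$ and the numbers $\beta_j$, for which there are countably many choices. Choose $z_1$. Then, for $j=1,\ldots,\ell-1$ in turn, choose the jet at $z_j$ and the point $q_j$, which determine $z_{j+1}$. By Lemma 8(i), this takes at most $n+(\ell-1)D$ parameters.

Suppose that $z_0=z_\ell$. Then $z_0$ is already determined. By Lemma 2(ii) with $v=z_1-z_0$ and $g=0$, its jet has at most $D-2n+1$ parameters. By Lemma 2(iii), the total including $Q$ is at most

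$$n+(\ell-1)D+(D-2n+1)+(N-\ell D)=N-n+1.$$

Suppose that $z_0\ne z_\ell$. We now choose $z_0$, its jet as above, and the jet at $z_\ell$. The last has at most $D-n$ parameters by Lemma 2(i). The total is at most

$$2n+(\ell-1)D+(D-2n+1)+(D-n)+\bigl(N-(\ell+1)D\bigr)=N-n+1.$$

Both totals are below $N$, so Lemma 1(iii) applies. □

**Proof of Theorem 4.** Let $\mathcal N$ be the exceptional set of Lemma 7, together with that of Lemma 9 if $m=n$. Consider a run for $Q\notin\mathcal N$. By Theorem 3 it has a stationary limit point.

*Case (i): $F'(x_*)$ is injective at some stationary limit point $x_*$.* Suppose that the run does not converge to $x_*$. Since the stationary points are countable, there is a closed ball $U$ centered at $x_*$ such that $F'$ is injective on $U\cap C$, $\partial U$ contains no stationary point, and infinitely many iterates lie outside $U$.

Let $x_{k_i}\to x_*$, and let $l_i+1$ be the first index after $k_i$ at which the run is outside $U$. By Lemma 6(iii), every limit chain with $z_0=x_*$ is constant for $j\ge0$. Hence $l_i-k_i\to\infty$.

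A limit chain along $\{l_i\}$ therefore has $z_j\in U$ for all $j\le0$, and $z_1\notin\operatorname{int}U$. Some $z_j$ with $j\le0$ is stationary, and Lemma 6(iii) gives $z_j=z_0=z_1$. This is a stationary point on $\partial U$, a contradiction.

*Case (ii): $F'$ is rank-deficient at every stationary limit point.* By Lemma 7, $m=n$ and $\nabla G$ vanishes at all these points. In particular, one of **h2**–**h4** holds.

Suppose that some limit chain has $z_0\ne z_1$. Let $a\le0$ be the largest index, and $b\ge1$ the smallest, at which the chain is stationary. Lemma 6 gives $b-a\le M$ and $F'(z_a)(z_{a+1}-z_a)=0$. The terms strictly between $a$ and $b$ are nonstationary, so they differ from $z_a$ and $z_b$. Together with $z_0\ne z_1$, this shows that $z_{a+1}\ne z_a$.

Whenever $z_i=z_j$ with $a<i<j<b$, delete $z_i,\ldots,z_{j-1}$ and the steps leaving them. The remaining list is a connection: under **h2** it has no intermediate terms, and under **h3** or **h4** Lemma 8(ii) applies to them. This contradicts Lemma 9.

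Consequently $\|x_{k+1}-x_k\|\to0$, and Theorem 3(i) shows that all limit points are stationary. The limit set of a bounded sequence with vanishing increments is connected. Being also countable, it is a single point. □

## 4 Sharpness of the results

For $m=n$ and $M\ge2$, we call a run *cyclic* if it has the following properties:

- every $F'(x_k)$ is nonsingular and every $\alpha_k$ equals $1$;
- the subsequences $\{x_{Mi+j}\}_i$, $0\le j<M$, converge to $M$ distinct points, exactly one of which is stationary;
- that point is an interior saddle point of $G$, and if $M\ge3$ it does not have the least value of $G$ among the limit points.

**Theorem 10.** *Let $m=n\ge2$, $C=[-1,1]^n$, $M\ge2$ and $\tau\in(0,1/2)$. There is a polynomial map $F$ with the following properties.*

- **i)** *With exact projections, the run is cyclic for every starting point in a nonempty open subset of $C$.*
- **ii)** *For each $\theta\in(0,1)$ there is $\delta>0$ such that every $C^2$ map $\widetilde F$ with $\|\widetilde F-F\|_{C^2(C)}<\delta$ admits a cyclic run, for any tolerances $\theta_k\ge\theta$.*

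By part (i), the window in Theorem 3(i) cannot be shortened, Theorem 3(ii) fails for every $M\ge3$, and Theorem 4 needs an exceptional set. Part (ii) gives a converse to Theorem 4.

**Corollary 11.** *Let $C=[-1,1]^n$, $m\ge n\ge2$, $\tau\in(0,1/2)$, $\nu\ge2M+1$ and $\theta_k\equiv\theta\in[0,1)$. The following are equivalent.*

- **i)** *For every $F_0$ satisfying (A1) and almost every $Q\in\mathcal Q_\nu$, all runs for $F_0+Q$ converge to stationary points.*
- **ii)** *For every such $F_0$ and almost every $Q\in\mathcal Q_\nu$, all runs for $F_0+Q$ have only stationary limit points.*
- **iii)** *$m>n$, or $M=1$, or $\theta=0$.*

*Proof.* Theorem 4 shows that (iii) implies (i), and (i) implies (ii). If (iii) fails, take as $F_0$ the map of Theorem 10. Then $F_0+Q$ has a cyclic run for all $Q$ near $0$, so (ii) fails. □

**Remark 3.** The approximate projections in Theorem 10(ii) are chosen adversarially. That statement limits what the test (4) can guarantee. By **h4**, a particular inner solver can do better.

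Before proving Theorem 10, we show the mechanism on a quadratic system.

**Example 1.** Let $C=[-1,1]^2$ and

$$F(u,v)=(1+u^2+uv,\ v).$$

Since $\langle\nabla G(x),x\rangle=2(u^2+uv)^2+u^2+(u+v)^2$, the origin is the only stationary point. For $M=1$, every run converges to it by Theorem 3.

Now let $M\ge2$, $\tau<3/8$ and $\theta_k=0$, and start at $(1,s)$ with $s>0$ small. Two full steps give

$$(1,s)\mapsto(t,0)\mapsto-(1,s'),\qquad t=\frac{s}{2+s},\quad s'=\frac{t(1-2t-t^2)}{1+t^2}=\frac s2+O(s^2).$$

The first is a Newton step. The second minimizes the model on the edge $u=-1$. The $u$-derivative of the model at that point is $2s'>0$, so the point is the exact projection.

We have $G(\pm(1,s))=2+2s+s^2$. With this reference value, the two tests (5) read

$$\tfrac12\le2(1-2\tau)+O(s),\qquad 2+s\le2+(2-\tau)s+O(s^2),$$

and both hold. The iteration commutes with $x\mapsto-x$, so the pattern repeats. The limit points are the origin and the nonstationary points $\pm(1,0)$.

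The quantity $\|x_{k+1}-x_k\|_{H_k}$, used for termination in [8, Section 5], is at least $2$ on the first step and is $O(s)$ on the second. That test therefore stops the run with its newest iterate near a nonstationary point.

### 4.1 Proof of Theorem 10

**The map.** Write $x=(u,v)\in\mathbb R\times\mathbb R^{n-1}$. Put

$$h=\frac1{M-1},\qquad u_j=1-jh,\qquad z_j=(u_j,0),\qquad 0\le j\le M-1.$$

Then $z_0$ lies on the face $u=1$, the other points are interior, and $z_{M-1}=0$. Fix $K\ge4$ with $(1-2\tau)K^2>1$. By Hermite interpolation, choose polynomials $f$ and $e$ such that

$$f(1)=K,\quad f'(1)=K/h,\qquad f(0)=1,\quad f'(0)=0,\quad f''(0)=-1,$$

$$f(u_j)=\frac12,\quad f'(u_j)=\frac1{2h},\quad f''(u_j)=\frac1{2h^2}\qquad(1\le j\le M-2),$$

$$e(0)=0,\quad e'(0)=-1,\quad e(1)=e'(1)=1.$$

Define

$$F(u,v)=\bigl(f(u)+e(u)v_1,\ v\bigr).$$

We have $G(z_0)=K^2/2$, $G(0)=1/2$, and $G(z_j)=1/8$ for $1\le j\le M-2$. For $0\le j\le M-2$, the matrix $F'(z_j)$ is nonsingular and

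$$F(z_j)+F'(z_j)(z_{j+1}-z_j)=0. \tag{10}$$

Thus $\langle\nabla G(z_j),z_{j+1}-z_j\rangle=-\|F(z_j)\|^2<0$, so $z_j$ is not stationary. Since $1/2+\tau K^2<K^2/2$, we also have

$$G(z_{j+1})<G(z_0)+\tau\langle\nabla G(z_j),z_{j+1}-z_j\rangle,\qquad0\le j\le M-2. \tag{11}$$

Finally, $\nabla G(0)=0$. The Hessian $\nabla^2G(0)$ is block diagonal, with the block $\begin{pmatrix}-1&-1\\-1&1\end{pmatrix}$ in the variables $(u,v_1)$ and the identity in the others. The origin is therefore a nondegenerate saddle point.

**The jump away from the saddle point.** Let $\widetilde F$ be $C^2$-close to $F$, possibly equal to it, and let $\widetilde G=\|\widetilde F\|^2/2$. By the implicit function theorem, $\widetilde G$ has a nondegenerate saddle point $\tilde a$, which tends to $0$ as $\widetilde F\to F$. Put $a(t)=\tilde a+(t,0)$. Let $b(t)$ minimize

$$\|\widetilde F(a(t))+\widetilde F'(a(t))(b-a(t))\|$$

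over all $b$ in the hyperplane $u=1$. The last $n-1$ columns of $\widetilde F'$ are independent near $0$, so $b(t)$ is unique and $C^1$ for small $t$. Define

$$\lambda(t)=\bigl\langle\partial_u\widetilde F(a(t)),\ \widetilde F(a(t))+\widetilde F'(a(t))(b(t)-a(t))\bigr\rangle,\qquad\mu(t)=\det\widetilde F'(a(t)),$$

$$\sigma(t)=\langle\nabla\widetilde G(a(t)),b(t)-a(t)\rangle,\qquad\psi(t)=\widetilde G(b(t)).$$

We claim that

$$\lambda(0)=\mu(0)=\sigma(0)=0. \tag{12}$$

Indeed, $\widetilde F'(\tilde a)^T\widetilde F(\tilde a)=0$ and $\widetilde F(\tilde a)\ne0$. Hence $\sigma(0)=0$ and, because the Jacobian is square, $\mu(0)=0$. The kernel of $\widetilde F'(\tilde a)$ is a line not parallel to the hyperplane $u=1$. All points of $\tilde a+\ker\widetilde F'(\tilde a)$ minimize the norm of the linearized residual over $\mathbb R^n$. So $b(0)$ is one of them, and $\lambda(0)=0$.

For $\widetilde F=F$ we compute $b(t)=(1,s(t),0,\ldots,0)$, where

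$$s(t)=-\frac{e(t)\,[f(t)+(1-t)f'(t)]}{1+e(t)^2}=t+O(t^2).$$

In this case,

$$b(0)=z_0,\qquad\lambda'(0)=\mu'(0)=\sigma'(0)=-1,\qquad\psi'(0)=K.$$

These five quantities depend continuously on $\widetilde F$ in the $C^2$ norm. Therefore, for each $\widetilde F$ close enough to $F$, there is $t_*>0$ such that on $[0,t_*]$

$$b(t)\in C,\qquad\lambda'<0,\qquad\mu'<0,\qquad|\sigma'|\le2,\qquad\psi'\ge3.$$

Let $0<t\le t_*$. By (12), $\widetilde F'(a(t))$ is nonsingular. The Gauss-Newton model built at $a(t)$ has gradient $(\lambda(t),0)$ at $b(t)$, with $\lambda(t)<0$. Hence **$b(t)$ is the exact projection at the iterate $a(t)$.**

Moreover, if $0<t'\le t/2$, then $\psi(t)-\psi(t')\ge3t/2$ and $\tau|\sigma(t')|\le t/2$. Thus

$$\widetilde G(b(t'))<\widetilde G(b(t))+\tau\langle\nabla\widetilde G(a(t')),b(t')-a(t')\rangle. \tag{13}$$

**Proof of (i).** Take $\widetilde F=F$. The Newton map of $F$ is

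$$(u,v)\mapsto\Bigl(u-\frac{f(u)}{f'(u)+e'(u)v_1},\ 0\Bigr).$$

If $x\in C$ is near $z_0$, its first $M-1$ Newton iterates are near $z_1,\ldots,z_{M-1}$. They are feasible, so they are the exact projections. The last of them has the form $a(T(x))$, with $T$ smooth.

The map $u\mapsto u-f(u)/f'(u)$ has derivative $1$ at $u_1,\ldots,u_{M-2}$. Consequently,

$$T(b(t))=h^2t/K+O(t^2)\in(0,t/2)\qquad\text{for small }t>0.$$

Start at $x_0=b(t_0)$ with $t_0>0$ small, and put $t_{i+1}=T(b(t_i))$. Suppose that $x_{Mi}=b(t_i)$. Then

$$R_k\ge G(b(t_i))\qquad\text{for }Mi\le k\le Mi+M-1.$$

By (11) and continuity, the next $M-1$ full steps are accepted, and they lead to $a(t_{i+1})$. By (13), the full step to $b(t_{i+1})$ is accepted too. Since $t_i\to0$, the run is cyclic, with limit points $z_0,\ldots,z_{M-1}$.

The inequalities used in the first $M$ steps are strict. They therefore persist for all $x_0\in C$ near $b(t_0)$. For such a starting point $x_M=b(T(x_0))$, and the preceding argument applies from that index on. This proves (i).

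**Proof of (ii).** Put $t_i=2^{-i}t_0$, and concatenate the blocks

$$b(t_i),\ z_1,\ \ldots,\ z_{M-2},\ a(t_{i+1}),\qquad i=0,1,\ldots.$$

For $M=2$, a block consists only of its first and last points. We check that this sequence is a run for $\widetilde F$ with $p_k=x_{k+1}$ and $\alpha_k=1$. Throughout block $i$ we have $R_k\ge\widetilde G(b(t_i))$.

The step from one block to the next is an exact projection, and it is accepted by (13).

For the steps within a block, consider first the map $F$ and the step $z_j\to z_{j+1}$, where $j\le M-2$. The Jacobian at $z_j$ is nonsingular. By (10), the left side of (4) is $0$, while the right side is at least

$$\theta^2\|F(z_j)\|^2\ge\theta^2/4.$$

Inequality (11) is strict as well. These finitely many open conditions persist when $F$, $z_0$ and $z_{M-1}$ are replaced by $\widetilde F$, $b(t_i)$ and $a(t_{i+1})$, provided that first $\delta$ and then $t_0$ are chosen small enough. Thus the sequence is a run.

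Its limit points are $b(0),z_1,\ldots,z_{M-2},\tilde a$. For small $\delta$ they are distinct, and all but $\tilde a$ remain nonstationary. If $M\ge3$, then also $\widetilde G(z_1)<\widetilde G(\tilde a)$. The run is therefore cyclic. □

## 5 Final remark

For constant tolerances, $m\ge n\ge2$ and $\tau<1/2$, the lower eigenvalue bound in [8, Theorem 12] can be removed generically, on all compact convex sets and for all admissible projections, exactly when the system is overdetermined, the search is monotone or the projections are exact. In those cases the whole sequence converges.

We do not know whether perturbations of a degree independent of $M$ suffice for square systems. Our results concern the test (4) as stated. They do not cover the cap on inner iterations or the absolute tolerance added in the experiments of [8].
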